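# Nearly sharp worst-case rates for Broyden rank reduction with a relative threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamical Broyden rank reduction method stores at most $p$ updates and discards the singular values of the update matrix that lie below $\varepsilon$ times the largest one. We ask what convergence rate this relative accuracy guarantees. Suppose that the method starts near the root, that the initial matrix $I$ is within $\delta$ of the Jacobian there, and that every reduction attains the accuracy $\varepsilon\le 1/3$. Let $p\ge5$, $k\ge p/\varepsilon$ and $\delta\sqrt{1+k\varepsilon}\le 1/12$. We prove that the worst mean contraction factor of $k$ iterations, over all dimensions, is $\delta\min\{1,(k\varepsilon^3)^{1/4}\}$, up to absolute constants and a factor $(\log(1/\varepsilon))^{1/4}$. In this range it is at least of order $\delta\sqrt\varepsilon$. Once $k\ge\varepsilon^{-3}\log(1/\varepsilon)$ it is of order $\delta$, as if no update had been made. The lower bounds come from linear systems.

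**Keywords:** limited memory Broyden method, rank reduction, singular value thresholding, bounded deterioration, lower bounds.

**AMS Classification 2010:** 65H10; 65Y20.

## 1. Introduction

We are concerned with the system of equations

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n,$$

under the classical assumptions (CA):

- $F$ is of class $C^1$ on an open convex set $\mathcal D$,
- $\mathcal D$ contains a root $x_*$ at which $J=F'(x_*)$ is nonsingular,
- $\|F'(x)-J\|\le\gamma\|x-x_*\|$ for $x\in\mathcal D$.

Here $\|\cdot\|$ is the Euclidean or spectral norm. Broyden's method [1] replaces the Jacobian in Newton's method by a matrix $B_k$ that receives one rank-one update per iteration. It converges locally and superlinearly [2], and it terminates in at most $2n$ steps on linear systems [3]. Explicit local error bounds of the form $(C/k)^{k/2}$ are also known, see [4].

For large $n$ one takes $B_0=I$ and stores the update matrix $Q_k=B_k-I$ as a sum of at most $p$ rank-one terms. When the memory is full, the Broyden rank reduction method of van de Rotten and Verduyn Lunel [5] computes the singular values $\sigma_1\ge\dots\ge\sigma_p$ of $Q_k$ and removes the last one. A variant with adaptive memory is given in [6]. To save decompositions, Ouarit, Souissi and Ziani [7] fix a relative accuracy $\varepsilon$ and keep only

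$$q=\min\{i\in\{1,\dots,p-1\}:\ \sigma_{i+1}<\varepsilon\sigma_1\}\tag{1}$$

singular values, with $q=p-1$ if the set is empty. We call the reduction *accurate* when the set is not empty. Their dynamical Broyden rank reduction (DBRR) method is as follows.

**Algorithm 1.** *Choose $x_0$, $p\ge2$ and $0<\varepsilon<1$. Set $Q_0=0$ and $m=0$. For $k=0,1,\dots$, while $F(x_k)\ne0$:*

1. *Solve $(I+Q_k)s_k=-F(x_k)$. Set $x_{k+1}=x_k+s_k$ and $y_k=F(x_{k+1})-F(x_k)$.*
2. *If $m<p$, set $\tilde Q_k=Q_k$. If $m=p$, let $\tilde Q_k$ be the sum of the first $q$ terms of the singular value decomposition of $Q_k$, and set $m=q$.*
3. *Set $Q_{k+1}=\tilde Q_k+(y_k-s_k-\tilde Q_ks_k)s_k^T/(s_k^Ts_k)$ and increase $m$ by one.*

Write $R_k=Q_k-\tilde Q_k$. Theorem 1 of [7] gives local superlinear convergence provided that $\|R_k\|$ is bounded by a constant times $\|s_k\|$. Rule (1) does not enforce this hypothesis: an accurate reduction only ensures $\|R_k\|<\varepsilon\|Q_k\|$. Later work uses optimal matrix approximation in symmetric trust-region methods [8] and gives rates for a limited memory greedy BFGS method [9]. We know of no upper or lower bound on the rate of DBRR in terms of $\varepsilon$.

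Let $\|J-I\|\le\delta$. One might expect accurate reductions to give a contraction factor of order $\varepsilon\delta$. We show that two effects make the worst case much slower when $p\ge 5$. First, discarding singular values of size $\tau\le\delta$ can sustain a factor of order $\sqrt{\delta\tau}$. Second, the reductions can make $\|Q_k\|$ grow like $\delta\sqrt{1+k\varepsilon}$, and the threshold in (1) grows with it. Together they lead to the factor $\delta(k\varepsilon^3)^{1/4}$, in the range specified in Corollary 1.

Section 2 states the results and proves the upper bound. Section 3 constructs the examples.

## 2. The worst-case convergence factor

We measure the progress of $k$ iterations by the mean contraction factor

$$\rho_k=\big(\|F(x_k)\|/\|F(x_0)\|\big)^{1/k},$$

with $\rho_k=0$ if the method has terminated. We call $(F,x_0)$ a *$\delta$-problem* if (CA) holds, $x_0\neq x_*$, the closed ball of radius $\|x_0-x_*\|$ about $x_*$ lies in $\mathcal D$, and

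$$\|J-I\|\le\delta,\qquad \gamma\|x_0-x_*\|\le\delta/2 .$$

**Theorem 1.** *Let $k\ge1$ and $\delta\sqrt{1+k\varepsilon}\le1/12$. Apply Algorithm 1 to a $\delta$-problem, and suppose that the reductions made in the first $k$ iterations are accurate. Then these iterations are well defined, $\|Q_j\|\le4\delta\sqrt{1+k\varepsilon}$ for $j\le k$, and*

$$\rho_k\le3\delta\sqrt{p/k}+5\delta\min\{1,(\varepsilon^2+k\varepsilon^3)^{1/4}\}.\tag{2}$$

**Proof.** Put $A=J-I$, $E_j=Q_j-A$, $\tilde E_j=\tilde Q_j-A$, $e_j=x_j-x_*$, $d_j=s_j/\|s_j\|$ and $\Gamma=\sqrt{1+k\varepsilon}$. With $r_j=(y_j-Js_j)/\|s_j\|$, the update and (CA) give

$$E_{j+1}=\tilde E_j(I-d_jd_j^T)+r_jd_j^T,\qquad \|r_j\|\le\frac\gamma2(\|e_j\|+\|e_{j+1}\|).\tag{3}$$

The triangle inequality, as used in [7], allows a reduction to increase the error by $\|R_j\|$. The following lemma shows that a large error increases much less.

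**Lemma 1.** *Every reduction satisfies*

$$\|\tilde E_j\|^2\big(\|\tilde E_j\|-\|E_j\|\big)\le\delta^2\|R_j\|.$$

*If it is accurate, then $\|\tilde E_j\|^2\le\max\{\delta,\|E_j\|\}^2+4\varepsilon\delta^2$.*

*Proof.* We may assume $\sigma=\|\tilde E_j\|>0$. Take unit vectors with $\tilde E_jv=\sigma u$ and $\tilde E_j^Tu=\sigma v$. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto the ranges of $R_j$ and $R_j^T$. Since $\Pi_1\tilde Q_j=0$, we have $\sigma\|\Pi_1u\|=\|\Pi_1Av\|\le\delta$. Likewise $\sigma\|\Pi_2v\|\le\delta$. Hence

$$\sigma=u^T(E_j-R_j)v\le\|E_j\|+\|R_j\|\,\delta^2/\sigma^2,$$

which is the first claim.

For the second, we may assume $\sigma\ge\max\{\delta,\|E_j\|\}$. Then $\|R_j\|\le\varepsilon\|\tilde Q_j\|\le2\varepsilon\sigma$, so $\sigma^2-\|E_j\|^2\le2\sigma(\sigma-\|E_j\|)\le4\varepsilon\delta^2$. □

We show by induction on $j\le k$ that $\|e_{i+1}\|\le\|e_i\|/2$ for $i<j$, and that

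$$\|E_j\|\le\delta\sqrt{1+4j\varepsilon}+\sum_{i<j}\|r_i\|.\tag{4}$$

This is clear for $j=0$. If it holds for $j$, then $\sum_{i<j}\|r_i\|\le\delta$. Therefore

$$\|E_j\|\le3\delta\Gamma\le\tfrac14,\qquad\|Q_j\|\le4\delta\Gamma\le\tfrac13,\qquad\|B_j^{-1}\|\le\tfrac32 .$$

From $B_je_{j+1}=E_je_j+Je_j-F(x_j)$ we get $\|e_{j+1}\|\le\frac32(\frac14+\frac\delta4)\|e_j\|\le\frac12\|e_j\|$. Inequality (4) for $j+1$ follows from (3), Lemma 1 and the inequality $\sqrt{(a+b)^2+c}\le\sqrt{a^2+c}+b$ for $a,b,c\ge0$.

We next sum a Frobenius norm identity, as in [2, 4], keeping track of the reductions. Let $R_j'=R_j(I-d_jd_j^T)$. Since $Q_j^TR_j=R_j^TR_j$, the trace inner product satisfies $\langle Q_j,R_j'\rangle=\|R_j'\|_F^2$. Thus (3) gives

$$\|E_{j+1}\|_F^2=\|E_j\|_F^2-\|E_jd_j\|^2+2\langle A,R_j'\rangle-\|R_j'\|_F^2+\|r_j\|^2.\tag{5}$$

For any matrix $Z$,

$$2\langle A,Z\rangle-\|Z\|_F^2\le\sum_i\big(2\delta\sigma_i(Z)-\sigma_i(Z)^2\big)\le\operatorname{rank}(Z)\min\{\delta^2,2\delta\|Z\|\}.$$

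Taking $Z=Q_k$ shows that $\|E_0\|_F^2-\|E_k\|_F^2\le p\delta^2$. We also take $Z=R_j'$, whose norm is at most $4\varepsilon\delta\Gamma$. The ranks of $R_0,\dots,R_{k-1}$ add up to at most $k$, because the counter $m$ stays nonnegative. Summing (5) therefore yields

$$\sum_{j<k}\|E_jd_j\|^2\le(p+1)\delta^2+k\delta^2\min\{1,8\varepsilon\Gamma\}.\tag{6}$$

Finally, $F(x_{j+1})=\|s_j\|(r_j-E_jd_j)$ and $\|s_j\|\le\frac32\|F(x_j)\|$. Bounding the geometric mean by the quadratic mean, we obtain

$$\rho_k\le\frac32\,\delta\left(\frac{1+\sqrt{p+1}}{\sqrt k}+\min\{1,\sqrt{8\varepsilon\Gamma}\}\right),$$

which implies (2). □

Our main result shows that both estimates of Theorem 1 are nearly attained.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $p\ge5$ and $0<\varepsilon\le1/3$. Let $N$ be an integer with $0\le N\le\varepsilon^{-3}$, and let $0<\delta\sqrt{1+N\varepsilon}\le1/12$. In dimension*

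$$n=p+8N+5\lceil\log(1/\varepsilon)\rceil+10$$

*there are a matrix $A$ with $\|A\|\le\delta$ and a point $x_0\ne0$ for which Algorithm 1, applied to $F(x)=(I+A)x$, behaves as follows.*

1. *The iteration is well defined and converges. Every reduction is accurate, with $q=p-4$.*
2. *For $k\ge p+8N$ we have $\|Q_k\|\ge C_0^{-1}\delta\sqrt{1+N\varepsilon}$.*
3. *For every $k\ge0$,*

$$\|F(x_k)\|\ge\varepsilon^{C_0(N+1)}\Big(C_0^{-1}\delta\,(\varepsilon^2+N\varepsilon^3)^{1/4}\Big)^k\|F(x_0)\|.\tag{7}$$

Scaling $x_0$ scales all the iterates, so the starting point can be arbitrarily near the root. With $N=0$, the convergence is only linear, and $\liminf\rho_k\ge\delta\sqrt\varepsilon/C_0$. Thus accuracy of the reductions cannot replace the hypothesis on $\|R_k\|$ in [7].

If $\delta\le\varepsilon/13$, we may take $N=\lfloor\varepsilon^{-3}\rfloor$ and obtain $\liminf\rho_k\ge\delta/C_0$. For comparison, the iteration $x_{k+1}=x_k-F(x_k)$, which stores nothing, has $\rho_k\le\delta$ on the same system.

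**Corollary 1.** *Let $p\ge5$, $0<\varepsilon\le1/3$, $k\ge p/\varepsilon$ and $0<\delta\sqrt{1+k\varepsilon}\le1/12$. Let $\rho_k^*$ be the supremum of $\rho_k$ over the $\delta$-problems, of all dimensions, for which the reductions in the first $k$ iterations are accurate. Then, with an absolute constant $C_1$,*

$$\frac{\delta}{C_1}\min\Big\{1,\Big(\varepsilon^2+\frac{k\varepsilon^3}{\log(1/\varepsilon)}\Big)^{1/4}\Big\}\le\rho_k^*\le8\delta\min\big\{1,(\varepsilon^2+k\varepsilon^3)^{1/4}\big\}.$$

**Proof.** The upper bound follows from (2) and $p/k\le\varepsilon$. For the lower bound, let $N$ be the integer part of $\min\{k/\log(1/\varepsilon),\varepsilon^{-3}\}$. Then $N\le k$, so Theorem 2 applies. Moreover $(N+1)\log(1/\varepsilon)\le2k$ and $2(\varepsilon^2+N\varepsilon^3)\ge\varepsilon^2+(N+1)\varepsilon^3$. It remains to take the $k$th root of (7). □

**Remark.** If $\delta$ is known, one can replace $\varepsilon\sigma_1$ in (1) by $\varepsilon\min\{\sigma_1,\delta\}$. When all reductions meet this test, the last term of (6) can be replaced by $2k\varepsilon\delta^2$. The example with $N=0$ is unchanged, since it has $\sigma_1\le\delta$ at every reduction. In the range of Corollary 1, the worst-case factor for this capped rule is therefore exactly of order $\delta\sqrt\varepsilon$.

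## 3. Worst-case examples

This section proves Theorem 2. We prescribe the steps first and then find a matrix that generates them, an approach familiar from the study of GMRES [10]. A first phase increases $\|Q_k\|$. In a second, periodic phase, four consecutive updates nearly cancel, and their sum falls below the enlarged threshold.

Throughout, $\beta=\delta/4$, and $\alpha>0$ is a sufficiently small absolute constant. The constants in $O(\cdot)$ are absolute and do not depend on $\alpha$. We write $[Z]$ for the first term of the singular value decomposition of $Z$.

### Prescribing the steps

Let $d_k$ be unit vectors and let $0<|\lambda_k|<1$. Starting from $Q_0=0$, and reducing as in Algorithm 1, define

$$Q_{k+1}=\tilde Q_k+(R_kd_k-c_k)d_k^T,\qquad c_k=\lambda_k(I+Q_{k+1})d_{k+1}.\tag{8}$$

These equations determine $c_k$, because they amount to

$$(1+\lambda_kd_k^Td_{k+1})\,c_k=\lambda_k(I+\tilde Q_k+R_kd_kd_k^T)d_{k+1}.$$

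Put $z_k=Q_kd_k-c_k=Q_{k+1}d_k$.

**Lemma 2.** *Suppose that $Ad_k=z_k$ for all $k$, and that $I+A$ and all $I+Q_k$ are nonsingular. Then Algorithm 1, applied to $F(x)=(I+A)x$ from $x_0=-(I+A)^{-1}d_0$, generates the matrices $Q_k$ and the steps $s_k=\lambda_0\cdots\lambda_{k-1}d_k$.*

*Proof.* We have $s_0=d_0$. If the claim holds at step $k$, the algorithm adds $(Ad_k-\tilde Q_kd_k)d_k^T$ to $\tilde Q_k$, in agreement with (8). Also

$$F(x_{k+1})=(A-Q_k)s_k=-\lambda_0\cdots\lambda_k(I+Q_{k+1})d_{k+1},$$

which gives $s_{k+1}$. □

Set $K=p+8N$ and $M=\lceil\log(1/\varepsilon)\rceil$. Split $\mathbb R^n$ orthogonally into

- a plane $G$ and a three-dimensional space $W$,
- the span of orthonormal vectors $a_0,\dots,a_M$,
- the span of orthonormal vectors $f_k$, $0\le k<K+4M+4$.

Fix a linear isometry $S:G\to W$ and a unit vector $\nu\in W$ orthogonal to $SG$. Define $A_0$ by $A_0Sg=\beta g$ for $g\in G$, and $A_0=0$ on $(SG)^\perp$.

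For $k<K+4M+4$, the directions will have the form

$$d_k=\sqrt{1-\eta_k^2}\;\bar d_k+\eta_kf_k,\qquad0<\eta_k\le1,$$

where $\bar d_k$ is a unit vector orthogonal to all the $f_l$. When $\eta_k=1$, we need not specify $\bar d_k$. The matrix

$$A=A_0+\sum_{k<K+4M+4}\eta_k^{-1}(z_k-A_0d_k)f_k^T\tag{9}$$

satisfies $Ad_k=z_k$ for these $k$. Later pairs $(d_k,z_k)$ will repeat earlier ones.

### Two elementary updates

Let $\Pi_G$ and $\Pi_W$ be the orthogonal projections onto $G$ and $W$. Call $X$ a *state* if it has rank one, $X=\Pi_GX\Pi_W$ and $X\nu\ne0$. Then $X=uw^T$, with $u=X\nu/\|X\nu\|$ and $w=X^Tu$. Let $u^\perp$ be the rotation of $u$ through $\pi/2$ in $G$, and define the coordinates

$$\chi(X)=(\chi_1,\chi_2,\chi_3)=(w^T\nu,\ w^TSu,\ w^TSu^\perp).$$

Let $\Omega_\phi$ be $\cos\phi$ times the rotation of $\mathbb R^2$ through $\phi$. We use two affine maps of $\mathbb R^3$:

- $\Psi^1_\phi$ applies $\Omega_\phi$ to $(\chi_1,\chi_2-\beta)$ and leaves $\chi_3$ fixed,
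- $\Psi^2_\phi$ applies $\Omega_\phi$ to $(\chi_2,\chi_3)$ and multiplies $\chi_1$ by $\cos\phi$.

Both maps are nonexpansive. To first order they are rotations about skew axes, so their composition is a screw motion. Its axis consists of the points $\bar\chi(t)=(t,\beta/2,t)$. Indeed, the first-order displacements of the two maps at $\bar\chi(t)$ are $\phi(\beta/2,t,0)$ and $\phi(0,-t,\beta/2)$. For $t\ge\beta/\sqrt8$ and $0<\phi\le1$ this gives

$$\Psi^1_\phi\bar\chi(t)=\bar\chi(t)+O(\phi t),\qquad\Psi^2_\phi\Psi^1_\phi\bar\chi(t)=\bar\chi(t+\beta\phi/2)+O(\phi^2t).\tag{10}$$

Each map is realized by a Broyden update for $A_0$ followed by a truncation.

**Lemma 3.** *Let $t\ge\beta/\sqrt8$ and $0<\phi\le10^{-3}\beta^2/t^2$. Let $X$ be a state with $\|\chi(X)-\bar\chi(t)\|\le t/4$, and let $\Psi$ be $\Psi^1_\phi$ or $\Psi^2_\phi$. There are unit vectors $h\in W$, $g\in G$ and a number $\lambda$ such that*

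$$(X-A_0)h=\lambda g,\qquad\phi t/10\le\lambda\le50\phi t^2/\beta,$$

*and $[X-\lambda gh^T]$ is a state with coordinates $\Psi(\chi(X))$.*

*Proof.* Write $X=uw^T$. The hypotheses give $\chi_1\ge3t/4$, $1.1t\le\|w\|\le2.25t$ and $\phi\le0.008$.

For $\Psi^1_\phi$, work in the plane with basis $(\nu,Su)$. Put $v=\chi_1\nu+(\chi_2-\beta)Su$, so that $3t/4\le\|v\|\le2t$. Write $v-\Omega_\phi v=\lambda h$, with $\|h\|=1$ and $\lambda=\|v\|\sin\phi$. This $\lambda$ lies in the stated range. Since $h\perp\Omega_\phi v$, we have $(X-A_0)h=(v^Th)u=\lambda u$. With $g=u$, the matrix $X-\lambda gh^T=u(w-v+\Omega_\phi v)^T$ is the required state.

For $\Psi^2_\phi$, put

$$u_+=u\cos\phi-u^\perp\sin\phi,\qquad g=u_+^\perp=u\sin\phi+u^\perp\cos\phi .$$

For $0\le\mu\le1/2$, let $h_\mu=S(u-\mu g)+\zeta\nu$, with $\zeta$ chosen so that $w^Th_\mu=\beta$. Then $1/2\le\|h_\mu\|\le9$ and $(X-A_0)h_\mu=\beta\mu g$. Since $\|w\|^2\sin\phi/\beta^2<1/162$, the intermediate value theorem gives a $\mu$ with

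$$\mu/\|h_\mu\|^2=\|w\|^2\sin\phi/\beta^2 .$$

Take $h=h_\mu/\|h_\mu\|$ and $\lambda=\beta\mu/\|h_\mu\|=\|h_\mu\|\|w\|^2\sin\phi/\beta$. This $\lambda$ lies in the stated range, and

$$X-\lambda gh^T=\cos\phi\;u_+w^T+g\,(w\sin\phi-\lambda h)^T .$$

By the choice of $\mu$, the vector $w\sin\phi-\lambda h$ is orthogonal to $w$. Its norm is therefore at most $\lambda$, and $\lambda\le\beta/20<\|w\|\cos\phi$. Since $g\perp u_+$, the last display is a singular value decomposition. Its first term has the required coordinates. □

We also need a standard perturbation estimate.

**Lemma 4.** *If $Z\ne0$, $\sigma_2(Z)\le\|Z\|/2$ and $\|Z'-Z\|\le\|Z\|/8$, then $\|[Z']-[Z]\|\le7\|Z'-Z\|$.*

*Proof.* Let $u$ and $u'$ be the leading left singular vectors. Project the identity

$$(\|Z'\|^2I-ZZ^T)u'=(Z'Z'^T-ZZ^T)u'$$

onto the orthogonal complement of $u$. Since $\|Z'\|^2-\sigma_2(Z)^2\ge\|Z\|^2/2$, we get $\sin\angle(u,u')\le6\|Z'-Z\|/\|Z\|$. The claim follows from $[Z]=uu^TZ$ and $[Z']=u'u'^TZ'$. □

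### First phase: raising the threshold

Put

$$t_j=\beta\sqrt{1/8+\alpha\varepsilon j},\qquad\phi_j=2(t_{j+1}-t_j)/\beta,\qquad\ell=8N+5,\qquad\omega=\alpha\varepsilon^7 .$$

Since $N\le\varepsilon^{-3}$ and $\varepsilon\le1/3$, for $0\le j\le N$ we have

$$\varepsilon\beta\le t_j\le\frac{\beta}{3\varepsilon},\qquad\frac{\alpha\varepsilon\beta}2\le\phi_jt_j\le\alpha\varepsilon\beta,\qquad\ell^2\omega\le81\alpha\varepsilon.\tag{11}$$

In particular $\phi_j\le10^{-3}\beta^2/t_j^2$.

For $0\le k\le p-5$, take $d_k=f_k$. Let $\lambda_k=\beta$ for $k<p-5$, and $\lambda_{p-5}=\beta\omega^3$. The first $p-5$ updates fill the spare memory with

$$D=-\beta\sum_{k<p-5}f_{k+1}f_k^T .$$

Then come cycles $i=0,\dots,2N$ of four steps each. Cycle $i$ begins at $k_i=p-4+4i$, so that $k_1=p$ and $k_{2N+1}=K$. It is built from a triple $(h,g,\lambda)$ as follows.

| $k$ | $\bar d_k$ | $\eta_k$ | $\lambda_k$ |
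|---|---|---|---|
| $k_i$ | – | $1$ | $\beta\omega^3$ |
| $k_i+1$ | $h$ | $\omega$ | $\lambda$ |
| $k_i+2$ | $g$ | $\omega^2$ | $\beta\omega^3$ |
| $k_i+3$ | – | $1$ | $\beta\omega^3$ |

The direction $d_K$ will be orthogonal to $H=G+W+\operatorname{span}\{f_k:k<K\}$.

For cycle $0$, set $X_0=\hat X_0=0$, fix a unit vector $u\in G$, and take

$$h=\tfrac12\nu+\tfrac1{\sqrt2}Su+\tfrac12Su^\perp,\qquad g=-u,\qquad\lambda=\beta/\sqrt2 .$$

Then $(\hat X_0-A_0)h=\lambda g$, and $-\lambda gh^T$ is a state with coordinates $\bar\chi(t_0)$. The other triples are chosen in the course of the next proof.

**Lemma 5.** *The triples can be chosen so that the following holds for $1\le i\le2N+1$, with $j=\lfloor(i-1)/2\rfloor$. The $i$th reduction occurs at $k_i$, is accurate and has $q=p-4$. It gives $\tilde Q_{k_i}=D+X_i$, where $X_i$ has rank one, and $\hat X_i=\Pi_GX_i\Pi_W$ is a state with*

$$\|\chi(\hat X_i)-\bar\chi(t_j)\|\le t_j/4.\tag{12}$$

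*Moreover $\|Q_k\|\le1/2$ for $k\le K$, and the terms with $k<K$ in (9) add up to a matrix of norm at most $2\beta$.*

*Proof.* We argue by induction on the cycles. If $i\ge1$, take the triple given by Lemma 3 for $\hat X_i$, $t_j$ and $\phi_j$, using $\Psi^1$ for odd $i$ and $\Psi^2$ for even $i$. Then $\lambda\le\beta/20$ and $\lambda\le50\alpha\varepsilon t_j$. For $i=0$ put $j=0$. We prove the assertions for $i+1$.

*Form of the updates.* Consecutive directions are orthogonal. The direction at each reduction is orthogonal to all earlier ones, so $R_kd_k=0$. Hence (8) reads

$$c_k=\lambda_k(I+\tilde Q_k)d_{k+1},\qquad Q_{k+1}=\tilde Q_k-c_kd_k^T .$$

For $k\ge p-5$, write $Q_k=D+L_k$. The row space of $L_k$ lies in the span of $d_{p-5},\dots,d_{k-1}$, and its range lies in the span of $d_{p-4},\dots,d_k$. Thus $D^TL_k=0$, $DL_k^T=0$, and $L_kf_l=0$ for $l\ge k$.

We include in the induction the fact, checked below, that each reduction keeps $D$ and replaces $L_k$ by $[L_k]$, whose norm is at most $3t_N$. It follows step by step that $\|c_k\|\le2\lambda_k\le2\beta$ and $\|Q_k\|\le3t_N+11\beta<1/2$.

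*Distance from the states.* We claim that

$$\|L_k\Pi_G\|\le2\ell\beta\omega^3,\qquad\|(I-\Pi_G)L_k\|\le2\ell\beta\omega^2,\qquad\|L_k(I-\Pi_W)\|\le2\ell\beta\omega.\tag{13}$$

A truncation can be written as multiplication by an orthogonal projection on either side, so it increases none of these norms. There are at most $\ell$ updates to consider.

Only the third step of a cycle has $\Pi_Gd_k\ne0$, and there $\|c_k\|\le2\beta\omega^3$. This proves the first bound. At the second step of a cycle, that bound gives

$$\|c_k-\lambda g\|\le\beta\big(\|d_{k+1}-g\|+\|L_k\Pi_G\|\big)\le2\beta\omega^2,\tag{14}$$

while $\|(I-\Pi_W)d_k\|=\omega$. At all other steps $\|c_k\|\le2\beta\omega^3$. The other two bounds follow.

The bounds (13) hold for $X_i$ too. Consequently, at the end of cycle $i$,

$$L_{k_{i+1}}=\hat X_i-\lambda gh^T+O(\ell\beta\omega).\tag{15}$$

*The next reduction.* If $i\ge1$, the matrix $\hat X_i$ has rank one and norm between $1.1t_j$ and $2.25t_j$, and $\lambda=O(\alpha\varepsilon t_j)$. If $i=0$, then $\hat X_i-\lambda gh^T$ has rank one and norm $2t_0$. In both cases, (11) and (15) give

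$$t_j\le\sigma_1(L_{k_{i+1}})\le3t_j,\qquad\sigma_2(L_{k_{i+1}})=O(\alpha\varepsilon t_j)<\varepsilon t_j .$$

The nonzero singular values of $Q_{k_{i+1}}$ are those of $L_{k_{i+1}}$ together with $p-5$ copies of $\beta$. By (11), these copies and $\sigma_1(L_{k_{i+1}})$ are at least $\varepsilon\|Q_{k_{i+1}}\|$. All the others are smaller than this threshold. So the reduction is accurate, $q=p-4$, and $X_{i+1}=[L_{k_{i+1}}]$.

*The new coordinates.* Let $X^+=[\hat X_i-\lambda gh^T]$. Lemma 4 and (15) give $\hat X_{i+1}=X^++O(\ell\beta\omega)$. We have $\|X^+\nu\|\ge t_j/2$ and $\|X^+\|\le3t_j$. Hence $\hat X_{i+1}$ is a state, and the formulas defining $\chi$ give

$$\chi(\hat X_{i+1})=\chi(X^+)+O(\ell\beta\omega).$$

Here $\chi(X^+)$ equals $\bar\chi(t_0)$ if $i=0$, and $\Psi(\chi(\hat X_i))$ otherwise. Since the maps $\Psi$ are nonexpansive, the errors of successive cycles at most add up. With $j'=\lfloor i/2\rfloor$, (10) and (11) yield

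$$\|\chi(\hat X_{i+1})-\bar\chi(t_{j'})\|=O\Big(\ell^2\beta\omega+\phi_{j'}t_{j'}+\sum_{l<j'}\phi_l^2t_l\Big)=O(\alpha\varepsilon t_{j'}),$$

where we used $\beta\sum_{l<j'}\phi_l\le2t_{j'}$. This proves (12) and completes the induction.

*The terms in (9).* Those with $k<p-5$ add up to $D$, whose norm is at most $\beta$. For the remaining $\ell$ steps, recall that $z_k=Q_kd_k-c_k$.

- If $\eta_k=1$, then $Q_kd_k=A_0d_k=0$, so $z_k-A_0d_k=O(\beta\omega^3)$.
- If $\eta_k=\omega^2$, then $A_0d_k=0$, and (13) gives $z_k=O(\ell\beta\omega^3)$.
- If $\eta_k=\omega$, then $L_kh=X_ih+O(\beta\omega^3)=\hat X_ih+O(\ell\beta\omega^2)$ by (13). The identity $(\hat X_i-A_0)h=\lambda g$ and (14) give $z_k-A_0d_k=O(\ell\beta\omega^2)$.

Each corresponding term of (9) is thus $O(\ell\beta\omega)$. By (11), their sum has norm at most $\beta$. □

Let $Y=\tilde Q_K$. The last update of this phase is $-\beta\omega^3d_Kf_{K-1}^T$. Its two factors are orthogonal to the range and the row space of $Q_{K-1}$, respectively. It is therefore a term of a singular value decomposition of $Q_K$, and the reduction removes it.

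It follows that $Y$ maps $H$ into $H$ and vanishes on $H^\perp$. It has $p-4$ nonzero singular values, all at least $\varepsilon\|Y\|$. By (12), $\|Y\|\ge t_N$.

### Second phase: updates that nearly cancel

Put

$$\tau=\varepsilon t_N,\qquad\theta=\sqrt{\tau/\beta},\qquad\Lambda=\alpha\sqrt{\beta\tau}.$$

By (11), $\varepsilon\le\theta<1$. Also $\Lambda/\theta=\alpha\beta$ and $\Lambda^2\le\Lambda\theta=\alpha\tau$. In this subsection we number the steps, and the vectors $f_k$, so that step $K$ becomes step $0$.

For $0\le j<M$ and $0\le i\le4$, take

$$\bar d_{4j+i}=\cos(i\pi/8)\,a_j+\sin(i\pi/8)\,a_{j+1},\qquad\eta_{4j+i}=\theta .$$

For $i\le3$ take $\lambda_{4j+i}=\kappa_i\Lambda$, where

$$(\kappa_0,\kappa_1,\kappa_2,\kappa_3)=(1,\,-1-\sqrt2,\,1+\sqrt2,\,-1).$$

The polynomial $\sum_i\kappa_ix^i=(1-x)(1-\sqrt2x+x^2)$ vanishes at $1$ and at the unit complex numbers of argument $\pm\pi/4$. By the double angle formulas, $\sum_i\kappa_i\bar d_{4j+i}\bar d_{4j+i}^T=0$. Multiplying by the rotation through $\pi/8$ in the plane of $a_j$ and $a_{j+1}$, we get

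$$\sum_{i=0}^3\kappa_i\,\bar d_{4j+i+1}\bar d_{4j+i}^T=0.\tag{16}$$

One more cycle closes the period. Take $d_k=f_k$ for $4M<k\le4M+3$, and $\lambda_k=\Lambda\theta$ for $4M\le k\le4M+3$. Extend $d_k$ and $\lambda_k$ with period $4M+4$. All these directions lie in $H^\perp$, and $d_{4j}\perp d_{4j+4}$ for every $j$.

We first solve (8) with $\tilde Q_{4j}=Y$ for all $j$, and then check that rule (1) makes this choice. For $k\ge1$ we have $Q_k=Y+T_k$, where $T_k$ acts on $H^\perp$ and

$$T_{4j+i}=b_jd_{4j}^T-\sum_{k=4j}^{4j+i-1}c_kd_k^T\quad(1\le i\le4),\qquad c_k=\lambda_k(I+T_{k+1})d_{k+1}.\tag{17}$$

Here $b_j=R_{4j}d_{4j}$. Thus $b_0=0$ and

$$b_{j+1}=-\Big(\sum_{k=4j}^{4j+3}c_kd_k^T\Big)d_{4j+4}.\tag{18}$$

Since $d_0$ is orthogonal to $d_{4M},\dots,d_{4M+3}$, we have $b_{M+1}=0$. So the solution is periodic, and so is $z_k=T_{k+1}d_k$.

To bound it, fix a unit vector $v$. For $0\le j\le M$, let $\mu_j$ and $\zeta_j$ be the maxima of $\|v^TT_k\|$ and of $|v^Td_k|$ over $4j<k\le4j+4$. As $|\lambda_k|\le3\Lambda$, equations (17) and (18) give

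$$\mu_j\le|v^Tb_j|+12\Lambda(\zeta_j+\mu_j),\qquad|v^Tb_{j+1}|\le12\Lambda(\zeta_j+\mu_j).$$

Hence the vectors $\mu$ and $\zeta$ satisfy $\|\mu\|\le24\Lambda(\|\zeta\|+\|\mu\|)$. The Gram matrix of the directions of one period has at most $11$ nonzero entries in each row, so $\|\zeta\|^2\le11$. Since $\Lambda\le1/48$, we conclude that $\|\mu\|=O(\Lambda)$.

This has two consequences. First, over one period,

$$\sum_k\eta_k^{-2}(v^Tz_k)^2\le4\theta^{-2}\|\mu\|^2=O(\alpha^2\beta^2).$$

Since $A_0d_k=0$ and $v$ is arbitrary, the second phase contributes a matrix of norm at most $\beta$ to (9).

Second, $\|T_k\|=O(\Lambda)$. For $j<M$, the cancellation (16) then gives

$$\sum_{k=4j}^{4j+3}c_kd_k^T=O(\Lambda\theta+\Lambda^2)=O(\alpha\tau).$$

The same bound holds for $j=M$, where $\lambda_k=\Lambda\theta$. By (17) and (18),

$$\|T_{4j+4}\|=O(\alpha\tau)<\tau\le\varepsilon\|Y\| .$$

Rule (1) therefore removes exactly $T_{4j+4}$ and keeps $Y$. Every reduction is accurate with $q=p-4$, and the next one occurs four steps later, as assumed. Also $\|Q_k\|=\max\{\|Y\|,\|T_k\|\}\le1/2$.

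### Proof of Theorem 2

We return to the original numbering. The matrix (9) satisfies $Ad_k=z_k$ for all $k$, and

$$\|A\|\le\beta+2\beta+\beta=\delta .$$

Since $\|Q_k\|\le1/2$, Lemma 2 applies. All $|\lambda_k|$ are at most $\beta$, so the iterates converge to $0$. This proves the first assertion. The second follows from $\|Q_k\|\ge t_N\ge\sqrt\alpha\,\beta\sqrt{1+N\varepsilon}$ for $k\ge K$.

It remains to bound the product of the $|\lambda_k|$ from below. The first $p-5$ factors equal $\beta\ge\Lambda$. The next $\ell$ factors are at least $\omega^3\Lambda$, by Lemma 3 and (11).

In the second phase, each factor is at least $\Lambda$, except the last four of each period, which are at least $\varepsilon\Lambda$. There are at most $k/(M+1)$ such exceptions among the first $k$ steps, and $\varepsilon^{1/(M+1)}\ge1/e$. Since $\|F(x_0)\|=1$,

$$\|F(x_k)\|\ge\tfrac12\|s_k\|\ge\tfrac12\,\omega^{3\ell}(\Lambda/e)^k\,\|F(x_0)\| .$$

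Finally,

$$\Lambda=\alpha\sqrt{\beta\varepsilon t_N}\ge\alpha^{5/4}\beta(\varepsilon^2+N\varepsilon^3)^{1/4}.$$

Since $\varepsilon\le1/3$ and $\alpha$ is absolute, we also have $\frac12\omega^{3\ell}\ge\varepsilon^{C_0(N+1)}$ for a large absolute constant $C_0$. This proves (7). □

## 4. Conclusion

We have determined, up to constants and the factor $(\log(1/\varepsilon))^{1/4}$, the worst-case local rate that accurate reductions guarantee for DBRR in the range of Corollary 1. Within that range the bounds do not depend on the memory $p\ge5$. They worsen as the iteration goes on, because the threshold is tied to a singular value that the reductions can drive upward. Capping the threshold at $\varepsilon\delta$ removes this effect and leaves the exact order $\delta\sqrt\varepsilon$. We have not closed the logarithmic gap for the original rule, and our lower bounds do not cover $p\le4$.
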